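\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\newtheoremstyle{mythm}{3pt}{3pt}{}{16pt}{\bfseries}{:}{.5em}{}
\theoremstyle{mythm}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Ent}{\operatorname{Ent}}

\begin{document}
\title{Placement Delivery Arrays with Fixed Memory Ratio and Asymptotically Optimal Rate Cannot Have Quasilinear Subpacketization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A placement delivery array (PDA) describes a coded caching scheme for $K$ users in which every file is split into $F$ packets. For a fixed memory ratio $\mu$, two lower bounds of Cheng, Yan, Tang and Jiang show that the rate of a PDA is at least about $R_0=\frac{1-\mu}{\mu}\max\{1,K/F\}$. These bounds would allow an almost optimal rate with $F=K$. The Ruzsa--Szemer\'edi theorem excludes this. However, even near the optimal rate, the best estimate that we know separates $F$ from $K$ only by a factor $(\log K)^{1+o(1)}$.

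In this paper we obtain arbitrary powers of the logarithm. Let $m=\min\{K,F\}$ be large and let $\eps\ge 1/m$ be sufficiently small. We prove that a PDA with memory ratio $\mu$ and rate at most $(1+\eps)R_0$ has $\max\{K,F\}\ge m(\log m)^{c/(\eps\log(1/\eps))}$, where $c>0$ depends only on $\mu$. Hence PDAs with $F\le K(\log K)^{O(1)}$ cannot approach the optimal rate. A second bound covers every constant multiple of $R_0$ and gives iterated logarithms with explicit thresholds. As a consequence, for small fixed $\eps$ and large $v$, a $v$-vertex graph can be decomposed into at most $v/(\log v)^{\Omega(1/(\eps\log(1/\eps)))}$ induced matchings of size $(1/4-\eps)v$. This improves the bound $v/(\log v)^{1+o(1)}$ of Fox, Huang and Sudakov. We also extend their bound $O(v/\log v)$ from matchings of relative size above $1/5$ to relative size above $1/8$.
\end{abstract}

\begin{IEEEkeywords}
Coded caching, placement delivery array, packet number, lower bound, Ruzsa--Szemer\'edi graph, logarithmic Sobolev inequality.
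\end{IEEEkeywords}

\section{Introduction}
Caching moves part of the traffic of a network from busy hours to idle hours. In the model of Maddah-Ali and Niesen \cite{AN}, a server with $N$ files broadcasts to $K$ users, each of whom can store $M$ files. The caches are filled before the demands are known. Afterwards the server sends a message from which every user recovers the file it asked for. The worst-case length of this message, measured in files, is the rate $R$. We write $\mu=M/N$ for the memory ratio.

The scheme of \cite{AN}, called the MN scheme below, has rate $K(1-\mu)/(K\mu+1)$. This is optimal for uncoded placement when $K\le N$ \cite{WTP}, and it tends to $(1-\mu)/\mu$ as $K$ grows. The price is that each file has to be cut into $F=\binom{K}{K\mu}$ packets. Yan et al.\ \cite{YCTC} introduced placement delivery arrays (PDAs) in order to design schemes with fewer packets. Much of the later work concerns the tradeoff between $R$ and $F$ for these arrays, see for instance \cite{SZG,STD,CYTJ,CHWW}.

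Our starting point is the paper of Cheng, Yan, Tang and Jiang \cite{CYTJ}. They proved two lower bounds on the rate of a PDA, which together read
\begin{equation}\label{eq-known}
R\ \ge\ \frac{K(1-\mu)}{\mu m+1}=\frac{\mu m}{\mu m+1}\,R_0,\qquad\text{where}\quad m=\min\{K,F\},\quad R_0=\frac{1-\mu}{\mu}\max\Big\{1,\frac KF\Big\}.
\end{equation}
They also observed that the roles of users, packets and transmissions in a PDA can be permuted. The resulting conjugates of the MN PDA are Pareto-optimal. For fixed $\mu$, the MN PDA meets \eqref{eq-known} with $F$ exponentially larger than $K$, and one of its conjugates meets \eqref{eq-known} with $K$ exponentially larger than $F$. They asked for the tradeoff at the remaining parameters. The most useful of these lie between the two extremes, where $F$ is comparable to $K$.

In this range \eqref{eq-known} is not the truth. Shangguan, Zhang and Ge \cite{SZG} deduced from the theorem of Ruzsa and Szemer\'edi \cite{RS} that a constant rate is impossible with $F=O(K)$. The underlying object is an $(r,t)$-Ruzsa--Szemer\'edi (RS) graph, that is, a graph whose edges are partitioned into $t$ induced matchings with $r$ edges each. Quantitatively, little is known about such graphs when $r$ is proportional to the number $v$ of vertices. For $r=\delta v$, Fox's bound for the removal lemma \cite{Fox} gives $t\le v/\log^{(x)}v$ with $x=O(\log(1/\delta))$, where $\log^{(x)}$ is the iterated logarithm. Fox, Huang and Sudakov \cite{FHS} showed that $t$ is bounded for $\delta>1/4$ and is $O(\log v)$ for $\delta=1/4$. The latter case is studied further in \cite{JXLX}. Below this threshold, they proved $t=O(v/\log v)$ for $\delta>1/5$, and
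\begin{equation}\label{eq-FHS}
t\le \frac{v}{(\log v)\,2^{\Omega(\log^*v)}}\qquad\text{for }\delta\ge \frac14-b,
\end{equation}
where $b$ is a small positive constant. Densities just below $1/4$ correspond to PDAs with $\mu$ close to $1/2$ and nearly optimal rate. We are not aware of any bound better than \eqref{eq-FHS} for a fixed $\delta<1/4$. In particular, the known results leave open the possibility that $F=K\log^2K$ packets suffice for an asymptotically optimal rate.

In this paper we rule this out for every power of the logarithm. Fix $\mu\in(0,1)$. Our results for PDAs with memory ratio $\mu$, and for RS graphs, are as follows.
\begin{itemize}
\item If $m$ is large, $\eps\ge1/m$ is small and $R\le(1+\eps)R_0$, then $\max\{K,F\}\ge m(\log m)^{c/(\eps\log(1/\eps))}$ with $c=c(\mu)>0$. Thus, for $A\ge2$ and large $K$, a PDA with $F\le K(\log K)^A$ exceeds the rate $(1-\mu)/\mu$ by a factor $1+\Omega(1/(A\log A))$.
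\item If $h\ge 2$ and $R\le\gamma R_0$ for a constant $\gamma<\mu\big(1-(1-\mu)^{1/h}\big)^{-h}$, then $\max\{K,F\}=\Omega(m\log^{(h-1)}m)$.
\item For small fixed $\eps$ and large $v$, an RS graph with $r\ge(1/4-\eps)v$ has $t\le v/(\log v)^{\Omega(1/(\eps\log(1/\eps)))}$. For fixed $h\ge2$ and $\delta>2^{-h-1}$, an RS graph with $r\ge\delta v$ has $t=O(v/\log^{(h-1)}v)$.
\end{itemize}
The caching statements concern schemes given by PDAs, and not arbitrary delivery codes. They do not determine the tradeoff. In particular we do not prove a bound of the form $F\ge K^{1+\Omega(1)}$.

The first bound rests on the following idea. Near the optimal rate, each user defines a sparse cut in a graph that can be contracted to $O(F/K)$ vertices, and different users define very different cuts. Counting all cuts, in the manner of \cite{FHS}, gives $\log K=O(F/K)$. We show instead that the graph can be reweighted so that all sparse cuts lie close to a subspace whose dimension is a small power of $F/K$. The idea of passing to a part of a graph with few small eigenvalues is due to Arora, Barak and Steurer \cite{ABS}. We obtain the weight from a variational problem whose solution satisfies a logarithmic Sobolev inequality. The second bound combines the sampling of \cite{FHS} and graph containers \cite{KW} with an entropy potential in the spirit of \cite{Fox}.

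Section \ref{sec-pre} recalls PDAs and their conjugates. The two lower bounds on $F$ are proved in Section \ref{sec-bounds}. Section \ref{sec-tradeoff} applies them to the conjugates and obtains the tradeoff results. Section \ref{sec-comparison} contains the comparisons with earlier work, and Section \ref{sec-conclusion} concludes the paper.

\section{Preliminaries}\label{sec-pre}
Arrays and matrices are written in bold, and $[0,a)=\{0,1,\ldots,a-1\}$. Logarithms are natural. We put $\log^{(0)}x=x$ and $\log^{(i)}x=\max\{1,\log(\log^{(i-1)}x)\}$ for $i\ge1$. Entropy and mutual information are denoted by $H$ and $I$, and $H_2$ is the binary entropy function.

\subsection{Placement delivery arrays}
\begin{definition}(\cite{YCTC,CYTJ})
A $(K,F,S)$ PDA is an $F\times K$ array $\mathbf P=(p_{f,k})$ over $[0,S)\cup\{*\}$ with the following property. Whenever two different entries $p_{f,k}$ and $p_{f',k'}$ are the same integer, we have $f\ne f'$, $k\neq k'$ and $p_{f,k'}=p_{f',k}=*$. It is a $(K,F,Z,S)$ PDA if every column contains exactly $Z$ stars.
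\end{definition}

We do not require every integer of $[0,S)$ to occur. A $(K,F,Z,S)$ PDA gives a caching scheme with $\mu=Z/F$ and $R=S/F$ \cite{YCTC}. User $k$ stores packet $f$ of every file if $p_{f,k}=*$. For each integer $s$, the server sends the sum of the requested packets at the positions that contain $s$.

If a $(K,F,S)$ PDA has $n$ integer entries, we call
\[
\alpha=\frac{n}{KF},\qquad \beta=\frac{n}{KS}
\]
its \emph{densities}. For a $(K,F,Z,S)$ PDA they are $\alpha=1-\mu$ and $\beta=(1-\mu)/R$. So the rate $(1-\mu)/\mu$ corresponds to $\alpha+\beta=1$.

\begin{example}
The MN PDA with $K\mu=t$ has $F=\binom Kt$ and $S=\binom K{t+1}$. Its densities are $\alpha=(K-t)/K$ and $\beta=(t+1)/K$, so $\alpha+\beta=1+1/K$.
\end{example}

\subsection{Incidence sets and conjugates}
The \emph{incidence set} of $\mathbf P$ consists of the triples $(f,k,s)$ with $p_{f,k}=s$.

\begin{lemma}(\cite{CYTJ})\label{le-conj}
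Permuting the three coordinates of the incidence set of a PDA gives the incidence set of a PDA. In particular, a $(K,F,S)$ PDA with $n$ integer entries yields an $(F,K,S)$ PDA and an $(S,F,K)$ PDA, each with $n$ integer entries.
\end{lemma}

The \emph{graph} of $\mathbf P$ is the bipartite graph between the $F$ rows and the $S$ integers that has an edge $fs$ of colour $k$ for each triple $(f,k,s)$. Let $A_k$ be the set of rows, and $B_k$ the set of integers, that meet an edge of colour $k$.

\begin{lemma}\label{le-graph}
The graph of a $(K,F,S)$ PDA has the following properties.
\begin{itemize}
\item[1)] It has no multiple edges, so $n\le FS$. The edges of colour $k$ form a perfect matching between $A_k$ and $B_k$, so all degrees are at most $K$.
\item[2)] If $fs$ is an edge of colour $j$ and $k\ne j$, then $f\notin A_k$ or $s\notin B_k$.
\end{itemize}
\end{lemma}
\begin{proof}
An integer occurs at most once in each row and in each column, which gives 1). For 2), suppose $s\in B_k$, say $p_{f',k}=s$. Since also $p_{f,j}=s$, the definition gives $p_{f,k}=*$, that is, $f\notin A_k$.
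\end{proof}

\section{Lower bounds on $F$}\label{sec-bounds}
The bounds of this section hold for $(K,F,S)$ PDAs whose columns may contain different numbers of stars. This will allow us to apply them to conjugates.

\subsection{The first lower bound on $F$}
Let $\nu$ be a positive probability vector on a finite set $U$. We write $\|u\|_p$ for the norm of $L^p(\nu)$, and
\[
\Ent_\nu(u^2)=\sum_{a\in U}\nu_au_a^2\log\frac{u_a^2}{\|u\|_2^2}.
\]
We use Gross's hypercontractivity theorem \cite{Gross} in the following form.

\begin{lemma}(\cite[Theorem 3.5]{DSC})\label{le-hyper}
Let $\cE(u)=\frac12\sum_{a,b\in U}c_{ab}(u_a-u_b)^2$ with $c_{ab}=c_{ba}\ge0$, and let $\Delta$ be the self-adjoint operator on $L^2(\nu)$ whose quadratic form is $\cE$. Suppose that $\Ent_\nu(u^2)\le\tau\cE(u)$ for all $u$. Then $\|e^{-x\Delta}u\|_p\le\|u\|_2$ for all $u$, all $x\geq0$ and all $2\le p\le1+e^{4x/\tau}$.
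\end{lemma}

The next lemma is the main tool. It finds a weight on an arbitrary graph under which the functions of small energy lie close to a small subspace. Its proof uses two classical devices: the extremal function of a logarithmic Sobolev functional \cite{Rothaus}, and the fact that a subspace on which the $L^p$ and $L^2$ norms are comparable has small dimension \cite{FLM}.

\begin{lemma}\label{le-local}
Let $\mathbf Q$ be a symmetric matrix with nonnegative entries and at most $L$ rows, where $L>1$. Suppose that some nonnegative unit vector $\psi^0$ has $\langle\psi^0,\mathbf Q\psi^0\rangle\ge\kappa>0$. Then there is a nonnegative unit vector $\psi$ with $\langle\psi,\mathbf Q\psi\rangle\ge\kappa/2$ and the following property. Let $U$ be the support of $\psi$, and put
\[
\nu_a=\psi_a^2,\qquad \cE(u)=\frac12\sum_{a,b\in U}Q_{ab}\psi_a\psi_b(u_a-u_b)^2.
\]
For all $\lambda>0$ and $0<\eps\le1$ there is a subspace $W$ of $L^2(\nu)$ with
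\begin{equation}\label{eq-dim}
\dim W\le L^{(\lambda/\kappa)\log(1/\eps)+2\eps}
\end{equation}
such that every $u$ is at distance at most $\sqrt{\cE(u)/\lambda}$ from $W$.
\end{lemma}
\begin{proof}
Put $\tau=(2/\kappa)\log L$. On the compact set of nonnegative unit vectors consider the continuous function
\[
\Psi(\varphi)=\tau\langle\varphi,\mathbf Q\varphi\rangle+\sum_a\varphi_a^2\log\varphi_a^2 ,
\]
and let $\psi$ be a maximizer. The second term lies in $[-\log L,0]$. Hence
\[
\tau\langle\psi,\mathbf Q\psi\rangle\ge\Psi(\psi)\ge\Psi(\psi^0)\ge\tau\kappa-\log L=\tau\kappa/2,
\]
which is the first assertion.

Next we prove a logarithmic Sobolev inequality. The vector $\psi$ is a local maximum of $\Psi$ on the unit sphere of $\mathbb R^U$, and $\Psi$ is smooth near $\psi$ there. By the method of Lagrange multipliers there is a constant $\Lambda$ with
\begin{equation}\label{eq-EL}
\tau(\mathbf Q\psi)_a=\psi_a(\Lambda-\log\nu_a)\qquad\text{for all }a\in U.
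\end{equation}
Multiplying by $\psi_a$ and summing shows that $\Lambda=\Psi(\psi)$. Let $u\ge0$ satisfy $\|u\|_2=1$. Then $\varphi=(\psi_au_a)_a$ is a nonnegative unit vector, and expanding the square in $\cE$ gives
\[
\langle\varphi,\mathbf Q\varphi\rangle=\sum_{a\in U}\psi_a(\mathbf Q\psi)_au_a^2-\cE(u).
\]
Together with \eqref{eq-EL} this yields
\[
\Psi(\varphi)=\sum_{a\in U}\nu_au_a^2(\Lambda-\log\nu_a)-\tau\cE(u)+\sum_{a\in U}\nu_au_a^2\log(\nu_au_a^2)=\Lambda-\tau\cE(u)+\Ent_\nu(u^2).
\]
Since $\Psi(\varphi)\le\Lambda$, we get $\Ent_\nu(u^2)\le\tau\cE(u)$. By homogeneity and $\cE(|u|)\le\cE(u)$, this holds for all $u$. So Lemma \ref{le-hyper} applies.

Let $W$ be spanned by the eigenfunctions of $\Delta$ with eigenvalue at most $\lambda$. The assertion on distances follows by expanding $u$ in eigenfunctions. To bound the dimension, take $p=1+1/\eps$ and $x=(\tau/4)\log(1/\eps)$. Every $u\in W$ can be written as $e^{-x\Delta}u'$ with $\|u'\|_2\le e^{x\lambda}\|u\|_2$. Therefore
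\begin{equation}\label{eq-lambdap}
\|u\|_p\le e^{x\lambda}\|u\|_2\qquad\text{for all }u\in W.
\end{equation}
Let $(u^i)_i$ be an orthonormal basis of $W$, and put $y_a=\sum_i(u^i_a)^2$. The function $\sum_iu^i_au^i\in W$ has $L^2$ norm $\sqrt{y_a}$ and takes the value $y_a$ at $a$. So \eqref{eq-lambdap} gives $\nu_a^{1/p}y_a\le e^{x\lambda}\sqrt{y_a}$, that is, $y_a\le e^{2x\lambda}\nu_a^{-2/p}$. By concavity,
\[
\dim W=\sum_{a\in U}\nu_ay_a\le e^{2x\lambda}\sum_{a\in U}\nu_a^{1-2/p}\le e^{2x\lambda}L^{2/p}.
\]
Finally $e^{2x\lambda}=L^{(\lambda/\kappa)\log(1/\eps)}$ and $2/p\le2\eps$, which proves \eqref{eq-dim}.
\end{proof}

\begin{theorem}\label{th-first}
For every $\theta\in(0,1/2]$ there are positive constants $c$, $\eps_0$ and $K_0$ with the following property. Let $K\ge K_0$ and $1/K\le\eps\le\eps_0$. If a $(K,F,S)$ PDA has densities $\alpha,\beta\ge\theta$ with $\alpha+\beta\ge1-\eps$, then
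\[
F\ \ge\ K(\log K)^{c/(\eps\log(1/\eps))}.
\]
\end{theorem}
\begin{proof}
Put
\[
\kappa=\frac\theta4,\qquad \eps_0=\frac{\kappa^3}{24576},\qquad v=F+S,\qquad L=\frac{16F}{\theta^2K}.
\]
From $\alpha,\beta\ge\theta$ we get $n\ge\theta Kv/2$ and $S=\alpha F/\beta\le F/\theta$. From $n\le FS$ we get $F\ge\beta K\ge\theta K$, so $L\ge32$. We work in the graph of the PDA.

\emph{Step 1: Half of the edges are short.} For each user $k$ define a function $g_k$ on the vertices by
\[
g_k(f)=\begin{cases}-1,&f\in A_k,\\+1,&f\notin A_k,\end{cases}\qquad\qquad
g_k(s)=\begin{cases}+1,&s\in B_k,\\-1,&s\notin B_k.\end{cases}
\]
By Lemma \ref{le-graph}, for every edge $fs$,
\begin{equation}\label{eq-unique}
(g_k(f),g_k(s))=(-1,+1)\quad\text{if and only if $k$ is the colour of $fs$.}
\end{equation}
Let $d(x,y)$ be the fraction of users $k$ with $g_k(x)\neq g_k(y)$. It satisfies the triangle inequality. For an edge $fs$, exactly $\deg f+\deg s-1$ users have $f\in A_k$ or $s\in B_k$. The signs at $f$ and $s$ differ for all other users and for the colour of $fs$, and for nobody else. Hence
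\[
K\,d(f,s)=K+2-\deg f-\deg s.
\]
By the Cauchy--Schwarz inequality, the average of $\deg f$ over all edges is $\frac1n\sum_f(\deg f)^2\ge n/F=\alpha K$. Likewise the average of $\deg s$ is at least $\beta K$. So the average of $d(f,s)$ is at most $\eps+2/K\le3\eps$. Call an edge \emph{short} if $d(f,s)\le6\eps$. There are at least $n/2\ge\theta Kv/4$ short edges.

\emph{Step 2: Clusters.} Initially all vertices are unassigned. As long as some vertex is joined by short edges to at least $\theta K/8$ unassigned vertices, we assign all of these to a new cluster $C_a$ and call that vertex the centre $z_a$ of the cluster. The number of clusters is at most $8v/(\theta K)\le L$. When the process stops, at most $\theta Kv/8$ short edges have an unassigned end. We \emph{retain} the other short edges. There are at least $\theta Kv/8$ of them. Put $G_k(a)=g_k(z_a)$. We have
\begin{equation}\label{eq-close}
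d(x,z_a)\le6\eps\ \text{ for }x\in C_a,\qquad d(z_a,z_b)\le18\eps\ \text{ if a retained edge joins $C_a$ and $C_b$}.
\end{equation}

\emph{Step 3: The weight.} Each cluster lies in one side of the graph, so it contains no edge. Let $e(a,b)$ be the number of retained edges between $C_a$ and $C_b$, and put
\[
Q_{ab}=\frac{e(a,b)}{K\sqrt{|C_a||C_b|}}.
\]
Given a nonnegative unit vector $\psi$ indexed by the clusters, define $w(x)=\psi_a/\sqrt{|C_a|}$ for $x\in C_a$, and $w(x)=0$ for unassigned $x$. Then $\sum_xw(x)^2=1$ and
\begin{equation}\label{eq-form}
\langle\psi,\mathbf Q\psi\rangle=\frac2K\sum_{fs\text{ retained}}w(f)w(s)\le1,
\end{equation}
where the inequality holds because all degrees are at most $K$. If $w$ is constant on the assigned vertices, then $\langle\psi,\mathbf Q\psi\rangle\ge\frac2K\cdot\frac{\theta Kv}8\cdot\frac1v=\kappa$. So Lemma \ref{le-local} applies. From now on $\psi$, $\nu$ and $\cE$ are the ones it provides, and $w$ is the weight that belongs to $\psi$.

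\emph{Step 4: Many users are good.} For a user $k$ put
\[
\omega_k=\sum_{\substack{fs\text{ retained}\\\text{of colour }k}}w(f)w(s),\qquad
\xi_k=\sum_a\sum_{\substack{x\in C_a\\g_k(x)\ne G_k(a)}}w(x)^2 .
\]
By \eqref{eq-close} and \eqref{eq-form},
\[
\frac1K\sum_k\omega_k=\frac12\langle\psi,\mathbf Q\psi\rangle\ge\frac\kappa4,\qquad
\frac1K\sum_k\xi_k\le6\eps,\qquad
\frac1K\sum_k\cE(G_k)\le\frac12\cdot4\cdot18\eps\,\langle\psi,\mathbf Q\psi\rangle\le36\eps .
\]
Call $k$ \emph{good} if
\[
\omega_k\ge\frac\kappa8,\qquad\xi_k\le\frac{96\eps}\kappa,\qquad\cE(G_k)\le\frac{576\eps}\kappa .
\]
Each colour class is a matching, so $\omega_k\le1/2$. Hence at least $\kappa K/4$ users satisfy the first condition. By Markov's inequality, each of the other two conditions fails for at most $\kappa K/16$ users. So at least $\kappa K/8$ users are good.

\emph{Step 5: Good users are far apart.} Let $j\ne k$ be good, and let $Y=\{x:g_j(x)\neq g_k(x)\}$. By \eqref{eq-unique}, every edge of colour $j$ has an end in $Y$. These edges form a matching, so the Cauchy--Schwarz inequality gives
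\[
\frac\kappa8\le\omega_j\le\Big(\sum_{x\in Y}w(x)^2\Big)^{1/2}.
\]
On the other hand,
\[
\sum_{x\in Y}w(x)^2\le\xi_j+\xi_k+\nu(G_j\ne G_k)=\xi_j+\xi_k+\frac14\|G_j-G_k\|_2^2 .
\]
By the choice of $\eps_0$ we have $\xi_j+\xi_k\le\kappa^2/128$. It follows that $\|G_j-G_k\|_2^2\ge\kappa^2/32$, and so $\|G_j-G_k\|_2\ge\kappa/6$.

Now take the subspace $W$ of Lemma \ref{le-local} for $\lambda=576^2\eps/\kappa^3$. Then
\[
\dim W\le L^{C\eps\log(1/\eps)},\qquad C=576^2/\kappa^4+2,
\]
and $G_k$ is within $\kappa/24$ of $W$ for every good $k$. The projections of these functions to $W$ lie in the unit ball and are at distance at least $\kappa/12$ from each other. Comparing volumes shows that there are at most $(1+24/\kappa)^{\dim W}$ of them. Hence
\[
\log\frac{\kappa K}8\le L^{C\eps\log(1/\eps)}\log\Big(1+\frac{24}\kappa\Big).
\]
If $K_0$ is large in terms of $\theta$, this implies $L\ge(\log K)^{1/(2C\eps\log(1/\eps))}$. In particular $L\ge(\log K)^{1/(2C)}$, so after enlarging $K_0$ we have $\sqrt L\ge16/\theta^2$. Then $F/K=\theta^2L/16\ge\sqrt L$, and the theorem holds with $c=1/(4C)$.
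\end{proof}

\begin{remark}
We have made no effort to optimize the constants. With the values above, the exponent in Theorem \ref{th-first} exceeds $1$ only for very small $\eps$. The next subsection gives the exponent $1$ in a much wider range.
\end{remark}

\subsection{The second lower bound on $F$}
In this subsection we fix $\theta\in(0,1)$ and a $(K,F,S)$ PDA. Call a user $k$ \emph{heavy} if $|A_k|\ge\theta\max\{F,S\}$. Let $J$ be a nonempty set of heavy users, and let $n_J$ be the number of edges with colour in $J$. Since $|A_k|\le\min\{F,S\}$ and $n_J\le FS$, we have
\begin{equation}\label{eq-sizes}
\theta|J|\max\{F,S\}\le n_J\le|J|S,\qquad \theta S\le F\le S/\theta,\qquad S/|J|\ge\theta .
\end{equation}
Let $(\mathsf f,\mathsf k,\mathsf s)$ be uniformly distributed on the $n_J$ triples of the incidence set whose user lies in $J$. Let $(\mathsf f',\mathsf k',\mathsf s')$ be an independent copy. For $h\ge1$ define
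\[
a(J)=I(\mathsf k;\mathsf f),\qquad b(J)=I(\mathsf k;\mathsf s),\qquad \Phi_h(J)=e^{-a(J)/h}+e^{-b(J)/h}.
\]

We will use the following consequence of the data processing inequality. Let $\mathsf T$ be a function of $\mathsf k$, and attach a set $\hat A_T$ of rows to each of its values $T$. Suppose $\Pr(\mathsf f\notin\hat A_{\mathsf T})\le\zeta\le1/2$, and put $\pi=\Pr(\mathsf f'\in\hat A_{\mathsf T})$. Then $I(\mathsf T;\mathsf f)\ge(1-\zeta)\log(1/\pi)-H_2(\zeta)$, and so
\begin{equation}\label{eq-dp}
e^{-I(\mathsf T;\mathsf f)}\le e^{H_2(\zeta)}\pi^{1-\zeta}\le e^{H_2(\zeta)}(\pi+\zeta).
\end{equation}
The same holds with integers in place of rows.

\begin{lemma}\label{le-base}
$\Phi_1(J)\le1+1/(\theta|J|)$.
\end{lemma}
\begin{proof}
Apply \eqref{eq-dp} with $\mathsf T=\mathsf k$ and $\zeta=0$. It gives $\Phi_1(J)\le\Pr(\mathsf f'\in A_{\mathsf k})+\Pr(\mathsf s'\in B_{\mathsf k})$. By Lemma \ref{le-graph}, both events occur only if $\mathsf k'=\mathsf k$. By \eqref{eq-sizes}, this has probability at most $\max_k|A_k|/n_J\le1/(\theta|J|)$.
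\end{proof}

The next lemma shows that almost the same inequality holds when the user is replaced by a short description.

\begin{lemma}\label{le-container}
For every $\eta>0$ there is a constant $C=C(\eta,\theta)$ with the following property. If $|J|\ge C$, then $J$ can be partitioned into at most $2^{CS/|J|}$ classes so that the class $\mathsf T$ of $\mathsf k$ satisfies
\[
e^{-I(\mathsf T;\mathsf f)}+e^{-I(\mathsf T;\mathsf s)}\le1+\eta .
\]
\end{lemma}
\begin{proof}
Choose $\zeta\in(0,1/2]$ with $e^{H_2(\zeta)}(1+3\zeta)\le1+\eta$. Put $C=16/(\zeta^3\theta^2)$ and
\[
q=\frac{4}{\zeta^2\theta^2|J|}\le\frac\zeta4 .
\]
We only consider edges with colour in $J$. Let $X$ contain each integer of $[0,S)$ independently with probability $q$. For $k\in J$ define
\[
\hat A_k=\{f: f\text{ has no neighbour in }X\cap B_k\},\qquad
\hat B_k=\{s: s\text{ has at most }\zeta n_J/S\text{ neighbours in }\hat A_k\}.
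\]
For a given $X$, both sets depend only on $X\cap B_k$. At most $\zeta n_J$ edges join them, so
\begin{equation}\label{eq-few}
\Pr(\mathsf f'\in\hat A_{\mathsf k})+\Pr(\mathsf s'\in\hat B_{\mathsf k})\le1+\zeta .
\end{equation}

By Lemma \ref{le-graph}, a row in $A_k$ has exactly one neighbour in $B_k$. Hence
\[
\E_X\Pr(\mathsf f\notin\hat A_{\mathsf k})=q\le\zeta/4 .
\]
A row with $i$ neighbours in $B_k$ belongs to $\hat A_k$ with probability $(1-q)^i$, and $i(1-q)^i\le1/q$. So the expected number of edges between $\hat A_k$ and $B_k$ is at most $F/q$. Each integer in $B_k\setminus\hat B_k$ meets more than $\zeta n_J/S$ of these edges. Using \eqref{eq-sizes}, we obtain
\[
\E_X\Pr(\mathsf s\notin\hat B_{\mathsf k})=\frac1{n_J}\sum_{k\in J}\E_X|B_k\setminus\hat B_k|\le\frac{|J|FS}{q\zeta n_J^2}\le\frac1{q\zeta\theta^2|J|}=\frac\zeta4 .
\]
By Markov's inequality there is a choice of $X$ with
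\[
|X|\le4qS\le CS/|J|,\qquad\Pr(\mathsf f\notin\hat A_{\mathsf k})\le\zeta,\qquad\Pr(\mathsf s\notin\hat B_{\mathsf k})\le\zeta .
\]
Partition $J$ according to the set $X\cap B_k$. There are at most $2^{|X|}$ classes. By \eqref{eq-dp} and \eqref{eq-few}, the sum in the lemma is at most $e^{H_2(\zeta)}(1+3\zeta)\le1+\eta$.
\end{proof}

\begin{lemma}\label{le-induction}
For all $h\ge1$ and $\eta\in(0,1]$ there is a constant $C=C(h,\eta,\theta)$ such that $\Phi_h(J)\ge1+\eta$ implies $\log^{(h-1)}S\le CS/|J|$.
\end{lemma}
\begin{proof}
We use induction on $h$. For $h=1$, Lemma \ref{le-base} gives $|J|\le1/(\theta\eta)$, as required. Let $h\ge2$, and let $C_1$ be the constant of Lemma \ref{le-container}. If $|J|<C_1$, the claim follows from $\log^{(h-1)}S\le S$. Otherwise take the partition of that lemma, and write $J_T$ for its classes.

Conditioned on $\mathsf T=T$, the triple $(\mathsf f,\mathsf k,\mathsf s)$ is uniform on the triples of $J_T$. So the chain rule gives
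\[
a(J)=I(\mathsf T;\mathsf f)+\E\,a(J_{\mathsf T}),\qquad b(J)=I(\mathsf T;\mathsf s)+\E\,b(J_{\mathsf T}).
\]
By H\"older's inequality and then Jensen's inequality,
\begin{align*}
\Phi_h(J)^h&\le\big(e^{-I(\mathsf T;\mathsf f)}+e^{-I(\mathsf T;\mathsf s)}\big)\Big(e^{-\E\,a(J_{\mathsf T})/(h-1)}+e^{-\E\,b(J_{\mathsf T})/(h-1)}\Big)^{h-1}\\
&\le(1+\eta)\big(\E\,\Phi_{h-1}(J_{\mathsf T})\big)^{h-1}.
\end{align*}
Hence $\E\,\Phi_{h-1}(J_{\mathsf T})\ge1+\eta$. Since $\Phi_{h-1}\le2$, the event $\Phi_{h-1}(J_{\mathsf T})\ge1+\eta/2$ has probability at least $\eta/2$. Put $D=S/|J|$. Then some class $J'$ with $\Phi_{h-1}(J')\ge1+\eta/2$ has $n_{J'}\ge(\eta/2)2^{-C_1D}n_J$. By \eqref{eq-sizes},
\[
\frac S{|J'|}\le\frac{2}{\theta\eta}\,D\,2^{C_1D}.
\]
The induction hypothesis for $J'$ now gives $\log^{(h-2)}S\le C_2D\,2^{C_1D}$ for a constant $C_2$. Taking logarithms and using $D\ge\theta$ completes the proof.
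\end{proof}

\begin{theorem}\label{th-second}
Let $h\ge2$ be an integer, and let $\alpha_0,\beta_0\in(0,1]$ satisfy $\alpha_0^{1/h}+\beta_0^{1/h}>1$. There is a constant $c=c(h,\alpha_0,\beta_0)>0$ such that every $(K,F,S)$ PDA with densities $\alpha\ge\alpha_0$ and $\beta\ge\beta_0$ has
\[
F\ \ge\ cK\log^{(h-1)}K .
\]
\end{theorem}
\begin{proof}
Choose $\zeta\in(0,1)$ so small that
\[
\eta=\big((1-\zeta)\alpha_0\big)^{1/h}+\big((1-\zeta)\beta_0\big)^{1/h}-1>0,
\]
and put $\theta=\zeta\min\{\alpha_0,\beta_0\}$. Let $J$ be the set of users with $|A_k|\ge\zeta n/K$. These users are heavy, and $n_J\ge(1-\zeta)n$. The pair $(\mathsf f,\mathsf k)$ determines the triple, so
\[
a(J)=H(\mathsf k)+H(\mathsf f)-\log n_J\le\log\frac{KF}{n_J}\le\log\frac1{(1-\zeta)\alpha_0}.
\]
In the same way $b(J)\le\log\frac1{(1-\zeta)\beta_0}$. Thus $\Phi_h(J)\ge1+\eta$, and Lemma \ref{le-induction} gives $S\ge|J|\log^{(h-1)}S/C$. Here $|J|\ge n_J/S\ge(1-\zeta)\beta_0K$. Moreover $S\ge n/F\ge\alpha_0K$, and $F\ge\theta S$ by \eqref{eq-sizes}. The theorem follows.
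\end{proof}

\section{The tradeoff between rate and packet number}\label{sec-tradeoff}
Each of the three coordinates of the incidence set can play the role of the users in Theorems \ref{th-first} and \ref{th-second}. The first two choices together show that \eqref{eq-known} is not tight on either side of $F=K$.

\subsection{A fixed memory ratio}
Recall $m$ and $R_0$ from \eqref{eq-known}, and put
\[
\gamma_h(\mu)=\frac{\mu}{\big(1-(1-\mu)^{1/h}\big)^h}.
\]

\begin{theorem}\label{th-tradeoff}
Fix $\mu\in(0,1)$, and consider $(K,F,Z,S)$ PDAs with $Z/F=\mu$ and rate $R=S/F$.
\begin{itemize}
\item[1)] There are positive constants $c$, $\eps_0$ and $m_0$, depending only on $\mu$, such that if $m\ge m_0$, $1/m\le\eps\le\eps_0$ and $R\le(1+\eps)R_0$, then
\[
\max\{K,F\}\ge m(\log m)^{c/(\eps\log(1/\eps))}.
\]
\item[2)] Let $h\ge2$ and $1\le\gamma<\gamma_h(\mu)$. There is a constant $c'=c'(\mu,h,\gamma)>0$ such that if $R\le\gamma R_0$, then
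\[
\max\{K,F\}\ge c'm\log^{(h-1)}m .
\]
\end{itemize}
\end{theorem}
\begin{proof}
Suppose that $R\le\gamma R_0$, where $\gamma=1+\eps$ in part 1). If $K\le F$, the PDA has densities $1-\mu$ and $(1-\mu)/R\ge\mu/\gamma$. If $F<K$, we pass to the $(F,K,S)$ PDA of Lemma \ref{le-conj}. Its densities are
\[
\frac n{FK}=1-\mu,\qquad\frac n{FS}=\frac{(1-\mu)K}{RF}\ge\frac\mu\gamma .
\]
In both cases we have a PDA with $m$ columns, $\max\{K,F\}$ rows, and densities $\alpha=1-\mu$ and $\beta\ge\mu/\gamma$.

For 1), we have $\alpha+\beta\ge1-\eps$, and Theorem \ref{th-first} applies with $\theta=\min\{1-\mu,\mu/2\}$. For 2), the condition $\gamma<\gamma_h(\mu)$ says that $(1-\mu)^{1/h}+(\mu/\gamma)^{1/h}>1$, so Theorem \ref{th-second} applies.
\end{proof}

\begin{corollary}\label{co-quasi}
For every $\mu\in(0,1)$ there is a constant $c_1>0$ with the following property. Let $A\ge2$, and let $K$ be large in terms of $A$ and $\mu$. Then every PDA with $K$ users, memory ratio $\mu$ and $F\le K(\log K)^A$ has
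\[
R>\Big(1+\frac{c_1}{A\log A}\Big)\frac{1-\mu}\mu .
\]
\end{corollary}
\begin{proof}
Let $\eps=c_1/(A\log A)$. If $c_1$ is small enough, then for all $A\ge2$ we have $\eps\le\min\{\eps_0,1\}$ and $c/(\eps\log(1/\eps))\ge2A$, where $c$ and $\eps_0$ come from Theorem \ref{th-tradeoff}. Suppose that $R\le(1+\eps)(1-\mu)/\mu$. For large $K$, \eqref{eq-known} gives $m\ge K/3$, and so $\max\{K,F\}/m\le(\log K)^A<(\log m)^{2A}$. Since $R\le(1+\eps)R_0$, this contradicts Theorem \ref{th-tradeoff}.
\end{proof}

\begin{example}
The following table lists the thresholds of Theorem \ref{th-tradeoff}-2), rounded down.
\[
\begin{array}{|c|c|c|c|}
\hline
\mu&1/4&1/2&3/4\\\hline
\gamma_2(\mu)&13.9&5.82&3\\\hline
\gamma_3(\mu)&326.9&56.9&14.8\\\hline
\end{array}
\]
For instance, let $\mu=1/2$, so that the MN rate is about $1$. A PDA with rate at most $5.8$ needs $F=\Omega(K\log K)$, and a PDA with rate at most $56$ needs $F=\Omega(K\log\log K)$. Indeed, \eqref{eq-known} first gives $F=\Omega(K)$. For large $K$ the theorem then forces $F>K$ and yields the stated bounds.
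\end{example}

\subsection{Large caches}
The third choice of coordinate concerns memory ratios close to $1$. The first bound of \cite{CYTJ}, applied to the $(S,F,K)$ conjugate of a $(K,F,Z,S)$ PDA, reads
\begin{equation}\label{eq-third}
S+1\ge(F-Z)\Big(1+\frac KF\Big).
\end{equation}
The Pareto-optimal $\big(\binom k{t+1},\binom kt,\binom kt-t-1,k\big)$ PDA of \cite{CYTJ} meets \eqref{eq-third} with equality. For $t$ close to $k/2$ it has linear subpacketization, but its rate is very small. The next result shows that a small rate is unavoidable even when \eqref{eq-third} is only approximately met.

\begin{corollary}
For every $\lambda\ge1$ there are positive constants $c$, $\eps_0$ and $S_0$ with the following property. Suppose that a $(K,F,Z,S)$ PDA has $1/\lambda\le K/F\le\lambda$, $S\ge S_0$ and $S\le(1+\eps)(F-Z)(1+K/F)$, where $1/S\le\eps\le\eps_0$. Then
\[
1-\mu\le R\le(\log S)^{-c/(\eps\log(1/\eps))}.
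\]
\end{corollary}
\begin{proof}
The first inequality is $F-Z\le S$. The $(S,F,K)$ conjugate has densities $K(F-Z)/(SF)$ and $(F-Z)/S$. Their sum is at least $1-\eps$ and their ratio is $K/F$. So each is at least $\theta=1/(2+2\lambda)$, and Theorem \ref{th-first} gives $F\ge S(\log S)^{c/(\eps\log(1/\eps))}$.
\end{proof}

\section{Comparisons with previously known results}\label{sec-comparison}
We compare our bounds with three groups of earlier results.
\begin{itemize}
\item {\bf Comparison 1:} For PDAs, they make the impossibility of linear subpacketization \cite{SZG} quantitative.
\item {\bf Comparison 2:} For RS graphs, they improve the upper bounds of \cite{FHS} below the density $1/4$.
\item {\bf Comparison 3:} A large gap to the constructions of \cite{FLNRRS,GKK} remains.
\end{itemize}

\subsection{Comparison 1}
Fix $\mu$ and consider PDAs with rate at most $(1+\eps)(1-\mu)/\mu$, where $\eps$ is a small constant and $K$ is large. The bounds \eqref{eq-known} of \cite{CYTJ} give only $F\ge(1-O(\eps))K$, and \cite{SZG} gives $F/K\to\infty$. Theorem \ref{th-tradeoff} gives $F/K\ge(\log K)^{A}$ with an exponent $A$ that tends to infinity as $\eps\to0$.

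For an arbitrary constant rate, note that $\gamma_h(\mu)\to\infty$ as $h\to\infty$. So Theorem \ref{th-tradeoff}-2) reproves the result of \cite{SZG} without the regularity lemma or the removal lemma. A bound by some iterated logarithm already follows from \cite{Fox}. What is new here is the explicit range of rates for each number of iterations.

\subsection{Comparison 2}
\begin{theorem}\label{th-RS}
Consider an $(r,t)$-RS graph on $v$ vertices.
\begin{itemize}
\item[1)] There are absolute constants $c,\eps_1>0$ such that if $0<\eps\le\eps_1$, $r\ge(1/4-\eps)v$ and $v$ is large in terms of $\eps$, then
\[
t\le\frac{v}{(\log v)^{c/(\eps\log(1/\eps))}}.
\]
\item[2)] Let $h\ge2$ and $\delta>2^{-h-1}$ be fixed. If $r\ge\delta v$, then $t=O\big(v/\log^{(h-1)}v\big)$.
\end{itemize}
\end{theorem}
\begin{proof}
Form a $v\times t$ array whose rows and integers are the vertices. Put $p_{x,k}=y$ if $xy$ belongs to the $k$-th matching, and $p_{x,k}=*$ if that matching does not cover $x$. Suppose that two different entries $p_{x,j}$ and $p_{x',k}$ both equal $y$. Then $j\ne k$ because each colour class is a matching, and $x\ne x'$ because the matchings are edge-disjoint. The $k$-th matching is induced, covers $y$ and does not contain the edge $xy$. So it does not cover $x$, that is, $p_{x,k}=*$. By symmetry $p_{x',j}=*$. Thus the array is a $(t,v,v)$ PDA with densities $\alpha=\beta=2r/v$.

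We may assume that $t\ge\sqrt v$, since otherwise both claims hold for large $v$. Then $\log t\ge\frac12\log v$. Part 1) follows from Theorem \ref{th-first} with $\theta=1/4$ and with $4\eps$ in place of $\eps$. Part 2) follows from Theorem \ref{th-second} with $\alpha_0=\beta_0=2\delta$, because $2(2\delta)^{1/h}>1$.
\end{proof}

The table compares the upper bounds on $t$ for $r=\delta v$ with fixed $\delta$.
\[
\begin{array}{|c|c|c|}
\hline
\delta&\text{Previous bound}&\text{Theorem \ref{th-RS}}\\\hline
1/4-\eps,\ \eps\text{ small}&v/\big((\log v)2^{\Omega(\log^*v)}\big)\ \ \text{\cite{FHS}}&v/(\log v)^{\Omega(1/(\eps\log(1/\eps)))}\\\hline
1/5<\delta<1/4&O(v/\log v)\ \ \text{\cite{FHS}}&O(v/\log v)\\\hline
1/8<\delta\le1/5&v/\log^{(O(1))}v\ \ \text{\cite{Fox}}&O(v/\log v)\\\hline
\delta>2^{-h-1}&v/\log^{(O(h))}v\ \ \text{\cite{Fox}}&O\big(v/\log^{(h-1)}v\big)\\\hline
\end{array}
\]
For nearly regular graphs, the bound $O(v/\log v)$ was already shown in \cite{FHS} for $\delta>1/6$. Theorem \ref{th-RS} needs no regularity.

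\subsection{Comparison 3}
Building on \cite{FLNRRS}, Goel, Kapralov and Khanna \cite{GKK} constructed, for every fixed $\eps>0$, bipartite graphs with $F$ vertices on each side whose edges split into $F^{\Omega(1/\log\log F)}$ induced matchings of size $(1/2-\eps)F$. These are PDAs with $S=F$, densities $\alpha=\beta=1/2-\eps$ and $F=K^{O(\log\log K)}$. So for fixed $\eps$ no exponential lower bound is possible in Theorem \ref{th-first}. Our bound does not come close to this construction.

\section{Conclusion}\label{sec-conclusion}
We proved two lower bounds on the packet number of a PDA in the range where it is comparable to the number of users. For a fixed memory ratio, the first shows that the bounds of \cite{CYTJ} cannot be approached when $F$ and $K$ differ by only a polylogarithmic factor. In particular, quasilinear subpacketization is incompatible with an asymptotically optimal rate. The second gives iterated logarithms, with explicit thresholds, for all constant rates. Both improve the upper bounds of \cite{FHS} for RS graphs with induced matchings of linear size.

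Three questions are not answered by our method. The first is whether $F\ge K^{1+\Omega(1)}$ holds near the optimal rate. The second is whether every constant rate requires $F\ge K(\log K)^{\Omega(1)}$. The third is whether such bounds hold for delivery codes that do not come from PDAs.

\end{document}
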